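\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\Rd}{{\mathbb R}^d}

\begin{document}

\title[Stable Sampling without Partitions of Unity]
{Stable Sampling in a Reproducing Kernel Subspace of
$L^p({\mathbb R}^d)$ without Partitions of Unity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In this paper, we give a short proof of the stable sampling theorem of Nashed
and Sun, with its original constants and for all $1\le p\le\infty$. The signals
lie in the range of an idempotent integral operator on $L^p(\Rd)$ whose kernel
has off-diagonal decay and regularity. The sampling set is
relatively-separated, with a gap at which the modulus of continuity of the
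kernel has norm less than one. We compare the signal at each point with the
$\ell^p$ norm of its samples in the cube centered at that point, and then take
$L^p$ norms. The argument needs no partition of unity, weighted inequality or
approximation operator. We also apply it to continuous kernels under Schur-type
conditions, and we recover the convergence of the approximation-projection
algorithm under the hypotheses of the sampling theorem.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

A basic task of sampling theory is to decide when the norm of a signal is
equivalent to the norm of its samples. Such an equivalence says that the samples
determine the signal, and that signals with close samples are close. It is known
for sufficiently dense, relatively-separated sampling sets in many settings; see
\cite{fg92} for band-limited signals, \cite{af98,ag01} for signals in
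shift-invariant spaces, and \cite{fg89,fr05,g91} for coorbit spaces. Nashed and
Sun \cite{ns10} established it for the range of an idempotent integral operator,
a model that includes non-uniform splines. Their model has since been used for
convolution sampling \cite{nsx13}, Galerkin reconstruction \cite{cjs16}, random
sampling \cite{lsx21}, and sampling in Orlicz spaces \cite{rs26}.

\bigskip

In this paper, we simplify the proof of the main theorem of \cite{ns10}, which
is Theorem 2.1 there. We first recall its setting. Let $1\le p\le\infty$, write
$\|\cdot\|_p$ for the norm of $L^p:=L^p(\Rd)$, and put $1/\infty=0$. Let
\begin{equation}\label{T.def}
Tf(x)=\int_{\Rd}K(x,y)f(y)\,dy,\quad f\in L^p,
\end{equation}
be an integral operator with measurable kernel $K$ that is {\em idempotent},
i.e., $T^2=T$. For $\delta>0$, define the {\em modulus of continuity}
$$\omega_\delta(K)(x,y):=\sup_{s,t\in[-\delta,\delta]^d}|K(x+s,y+t)-K(x,y)|$$
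and the envelopes
$$k(u):=\sup_{z\in\Rd}|K(u+z,z)|,\qquad
h_\delta(u):=\sup_{z\in\Rd}\omega_\delta(K)(u+z,z).$$
The decay and regularity assumptions on the kernel are
\begin{equation}\label{K.assumption}
\|k\|_1<\infty\quad{\rm and}\quad\lim_{\delta\to0}\|h_\delta\|_1=0.
\end{equation}
Signals are the elements of the range $V:=T(L^p)$. Each signal $f$ is identified
with its continuous representative, so that $f(x)=Tf(x)$ at every point; see
Proposition \ref{point.prop} in the Appendix.

\bigskip

For a discrete set $\Gamma\subset\Rd$ and $\delta>0$, let $A_\Gamma(\delta)$ and
$B_\Gamma(\delta)$ be the infimum and the supremum, over $x\in\Rd$, of the number
of points of $\Gamma$ in the cube $x+[-\delta/2,\delta/2]^d$. The set $\Gamma$ is
{\em relatively-separated} if $B_\Gamma(\delta)<\infty$ for some, and hence for
every, $\delta>0$. It has {\em gap} $\delta$ if $A_\Gamma(\delta)\ge1$. As in
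\cite{ns10}, {\em stable reconstruction} from the samples on $\Gamma$ means that
$\|f\|_p$ and $\|(f(\gamma))_{\gamma\in\Gamma}\|_{\ell^p(\Gamma)}$ are equivalent
norms on $V$. The theorem gives this equivalence, with explicit constants, for
every relatively-separated set with a gap $\delta_0$ such that
$\|h_{\delta_0/2}\|_1<1$.

\bigskip

The earlier proofs known to us start from an oscillation estimate, a technique
due to Feichtinger and Gr\"ochenig \cite{fg89,fg92,g91}, and then distribute the
underlying space among the sampling points. Nashed and Sun introduce a bounded
uniform partition of unity, prove a weighted sampling inequality for it
\cite[Lemma 2.4]{ns10}, estimate the weights for a particular partition, and
finally remove them. F\"uhr and Gr\"ochenig \cite[Lemma 3.4 and Theorem 3.5]{fg07},
who treat $p=2$ on locally compact groups, construct disjoint cells and
approximate the signal by a step function. Disjoint cells also underlie the
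weighted inequalities in \cite[Theorem 3.2]{cjs16} and \cite[Theorem 3.1]{lsx21}.
The step function argument is the shortest of these, but it too needs cells and
bounds on their sizes, and with Voronoi cells it does not give the constants of
the theorem (Remark \ref{voronoi.rem}).

In Section \ref{sampling.section}, we show that this whole stage can be omitted.
Let $S(x)$ be the $\ell^p$ norm of the samples in the cube of side $\delta_0$
centered at $x$. Each of these samples is close to $f(x)$, which bounds $S(x)$
from both sides, and $\|S\|_p$ is {\em exactly} $\delta_0^{d/p}$ times the norm of
all the samples. These two facts give the theorem, using only Young's inequality,
the triangle inequality and termwise integration.

The ingredients are classical. We use the same oscillation estimate as
\cite{ns10}. Taking a global norm of local norms is the idea of Wiener amalgam
spaces \cite{f90}, and the sequence spaces of coorbit theory \cite{fg89,fr05} are
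normed in a similar way with local $\ell^1$ sums. Averaging over moving discs
appears in Luecking's work on reverse Carleson inequalities \cite{l85}. Our
contribution is the observation that the local $\ell^p$ norm can be compared with
the signal directly, with no loss in the constants. We have not found this proof
in the literature.

\bigskip

A signal is usually computed from its samples by the approximation-projection
algorithm; see \cite{fg92} for band-limited signals, \cite{af98} for
shift-invariant spaces, and \cite{cjs16,ns10} for the present setting. In Section
\ref{algorithm.section}, we derive its convergence theorem
\cite[Theorem 3.1]{ns10} from the same estimates. The frame algorithm and the
asymptotic error estimates of \cite{ns10} are not considered here. Results in
\cite{cjs16,fg07,lsx21,ns10} are numbered as in the arXiv versions, and none of
them is used in our proofs.

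\section{Samplability of signals via local norms of their samples}
\label{sampling.section}

In this section, we prove the sampling theorem of Nashed and Sun
\cite[Theorem 2.1]{ns10}, which reads as follows.

\begin{thm}\label{main.tm}
Let $1\le p\le\infty$, and let $V$ be the range of an idempotent integral operator
$T$ on $L^p(\Rd)$ whose kernel satisfies \eqref{K.assumption}. Suppose that
$\delta_0>0$ satisfies
\begin{equation}\label{r0.def}
r_0:=\|h_{\delta_0/2}\|_1<1,
\end{equation}
and that $\Gamma$ is a relatively-separated subset of $\Rd$ with gap $\delta_0$.
Then signals in $V$ admit stable reconstruction from their samples on $\Gamma$,
and every $f\in V$ satisfies
\begin{equation}\label{main.eq}
\begin{split}
(1-r_0)\big(\delta_0^{-d}A_\Gamma(\delta_0)\big)^{1/p}\|f\|_p
&\le\big\|(f(\gamma))_{\gamma\in\Gamma}\big\|_{\ell^p(\Gamma)}\\
&\le(1+r_0)\big(\delta_0^{-d}B_\Gamma(\delta_0)\big)^{1/p}\|f\|_p.
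\end{split}
\end{equation}
\end{thm}

The argument also applies under Schur-type conditions. The next statement is
\cite[Theorem 2.3]{ns10}, whose details are left to the reader there. We add
explicit constants, and we measure increments in the maximum norm to match the
definition of a gap.

\begin{thm}\label{schur.tm}
Let $1\le p\le\infty$, and let $V$ be the range of an idempotent integral operator
$T$ on $L^p(\Rd)$ whose kernel $K$ is continuous and satisfies
$$\sup_{x\in\Rd}\|K(x,\cdot)\|_1+\sup_{y\in\Rd}\|K(\cdot,y)\|_1<\infty.$$
Given $\delta_0>0$, set
$G(x,y):=\sup_{t\in[-\delta_0/2,\delta_0/2]^d}|K(x+t,y)-K(x,y)|$, and suppose that
$$r_0':=\Big(\sup_{x\in\Rd}\|G(x,\cdot)\|_1\Big)^{1-1/p}
\Big(\sup_{y\in\Rd}\|G(\cdot,y)\|_1\Big)^{1/p}<1,$$
where a factor with exponent zero is omitted. Then for each $f\in V$ the integral
$Tf(x)$ converges absolutely at every point. With these point values,
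\eqref{main.eq} holds with $r_0'$ in place of $r_0$ for every relatively-separated
set $\Gamma$ with gap $\delta_0$.
\end{thm}

\begin{rem}\label{voronoi.rem}
For $p<\infty$, approximation by a step function on disjoint cells $I_\gamma$
estimates the weighted sum $\sum_\gamma|I_\gamma||f(\gamma)|^p$. Removing the
weights then brings in the smallest and the largest cell. For instance, let $d=1$
and $\Gamma=\delta_0(\ZZ+\{-\epsilon,0,\epsilon\})$ with $0<\epsilon<1/4$, so that
$A_\Gamma(\delta_0)=3$ and $B_\Gamma(\delta_0)=4$. The Voronoi cells have lengths
$\epsilon\delta_0$ and $(1-\epsilon)\delta_0/2$. They lead to \eqref{main.eq} with
$2/(1-\epsilon)$ in place of $3$ and $1/\epsilon$ in place of $4$. Both bounds are
weaker, and the upper one blows up as $\epsilon\to0$.
\end{rem}

We now turn to the proofs. For the rest of the paper, write
$$Q:=[-\delta_0/2,\delta_0/2]^d,\qquad \Gamma_x:=\Gamma\cap(x+Q),\qquad
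h:=h_{\delta_0/2}.$$

\begin{proof}[Proof of Theorem \ref{main.tm}]
Take $f\in V$, put $A:=A_\Gamma(\delta_0)$ and $B:=B_\Gamma(\delta_0)$, and set
$$g:=h*|f|,\qquad S(x):=\big\|(f(\gamma))_{\gamma\in\Gamma_x}\big\|_{\ell^p(\Gamma_x)}.$$
Young's inequality gives $\|g\|_p\le r_0\|f\|_p$. Since $f=Tf$,
\begin{equation}\label{osc.eq}
|f(\gamma)-f(x)|\le\int_{\Rd}|K(\gamma,y)-K(x,y)|\,|f(y)|\,dy\le g(x),
\quad\gamma\in\Gamma_x.
\end{equation}
Thus $S(x)$ is the $\ell^p$ norm of at least $A$ and at most $B$ numbers, each with
modulus between $|f(x)|-g(x)$ and $|f(x)|+g(x)$. Hence
\begin{equation}\label{pointwise.eq}
A^{1/p}|f|\le S+A^{1/p}g\quad{\rm and}\quad S\le B^{1/p}(|f|+g).
\end{equation}
A point $\gamma\in\Gamma$ belongs to $\Gamma_x$ exactly when $x$ lies in the cube
$\gamma+Q$, which has volume $\delta_0^d$. Therefore
\begin{equation}\label{identity.eq}
\|S\|_p=\delta_0^{d/p}\big\|(f(\gamma))_{\gamma\in\Gamma}\big\|_{\ell^p(\Gamma)},
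\end{equation}
as one sees by integrating $S^p=\sum_{\gamma}|f(\gamma)|^p\chi_{\gamma+Q}$, or from
$S=\sup_\gamma|f(\gamma)|\chi_{\gamma+Q}$ if $p=\infty$. Taking $L^p$ norms in
\eqref{pointwise.eq} gives
$$(1-r_0)A^{1/p}\|f\|_p\le\|S\|_p\le(1+r_0)B^{1/p}\|f\|_p,$$
which is \eqref{main.eq} by \eqref{identity.eq}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{schur.tm}]
Take $f\in V$ and put $g(x):=\int_{\Rd}G(x,y)|f(y)|\,dy$. Then
$\|g\|_p\le r_0'\|f\|_p$ by Schur's test. Indeed, this is immediate for $p=\infty$,
and for $p<\infty$ it follows by integrating H\"older's inequality
$$g(x)^p\le\|G(x,\cdot)\|_1^{p-1}\int_{\Rd}G(x,y)|f(y)|^p\,dy.$$
The same test shows that $b(x):=\int_{\Rd}|K(x,y)||f(y)|\,dy$ belongs to $L^p$. For
any $w\in\Rd$ we can therefore choose $x\in w+Q$ with $b(x)+g(x)<\infty$, and then
$b(w)\le b(x)+g(x)<\infty$. So $Tf$ converges absolutely everywhere. Now
\eqref{osc.eq} holds with the present $g$, and the rest of the proof of Theorem
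\ref{main.tm} applies with $r_0'$ in place of $r_0$.
\end{proof}

\begin{rem}
The relation to the original proof can be made exact. For $p<\infty$, the $L^p$
norm of $S(x)/(\#\Gamma_x)^{1/p}$ is the weighted norm in \cite[Lemma 2.4]{ns10} for
the partition of unity $u_\gamma(x)=\chi_{\gamma+Q}(x)/\#\Gamma_x$. In effect, the
original proof divides by the number of nearby samples, and its estimates of the
weights later undo that division. In \eqref{pointwise.eq} no division is made, so
the partition, the weighted lemma, and the estimation and removal of the weights
all disappear.
\end{rem}

\section{Iterative reconstruction of signals from their samples}
\label{algorithm.section}

In this section, we show that \eqref{osc.eq} and \eqref{identity.eq} also yield the
convergence theorem \cite[Theorem 3.1]{ns10}. A partition of unity appears here
because the algorithm is defined in terms of one. The proof is the usual Neumann
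series argument, carried out before $T$ is applied.

\begin{thm}\label{algorithm.tm}
Assume the hypotheses of Theorem \ref{main.tm}. Let $u_\gamma$, $\gamma\in\Gamma$,
be nonnegative measurable functions with sum $1$ such that $u_\gamma$ vanishes
outside $\gamma+Q$. Given $c\in\ell^p(\Gamma)$, define
$$f_0=\sum_{\gamma\in\Gamma}c(\gamma)Tu_\gamma,\qquad
f_n=f_0+f_{n-1}-\sum_{\gamma\in\Gamma}f_{n-1}(\gamma)Tu_\gamma,\quad n\ge1.$$
Then all $f_n$ belong to $V$, and there is $f_\infty\in V$ such that
\begin{equation}\label{rate.eq}
\|f_n-f_\infty\|_p\le\|T\|\,\|f_0\|_p\,\frac{r_0^{n+1}}{1-r_0},\quad n\ge0,
\end{equation}
and
\begin{equation}\label{limit.eq}
\sum_{\gamma\in\Gamma}\big(c(\gamma)-f_\infty(\gamma)\big)Tu_\gamma\equiv0.
\end{equation}
If $c$ is the sequence of samples of a signal $f\in V$, then $f_\infty=f$.
\end{thm}

\begin{proof}
Put $Jc:=\sum_\gamma c(\gamma)u_\gamma$. Since $|Jc(x)|\le\|c\|_{\ell^p(\Gamma_x)}$ and
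\eqref{identity.eq} is valid for any sequence, $J$ maps $\ell^p(\Gamma)$ into $L^p$.
By Proposition \ref{point.prop} and dominated convergence,
$\sum_\gamma c(\gamma)Tu_\gamma=TJc$ at every point. For $v\in L^p$, the samples
$(Tv)|_\Gamma$ lie in $\ell^p(\Gamma)$ by Theorem \ref{main.tm}, and we set
$$Ev:=J\big((Tv)|_\Gamma\big)-Tv.$$
The value $Ev(x)$ is a convex combination of the differences $Tv(\gamma)-Tv(x)$,
$\gamma\in\Gamma_x$. As in \eqref{osc.eq}, we obtain $|Ev|\le h*|v|$. Thus
$\|E\|\le r_0$, and $ET=E$ because $T^2=T$.

The sums $v_n:=\sum_{j=0}^n(-E)^jJc$ therefore converge to the unique solution
$v_\infty\in L^p$ of
\begin{equation}\label{fixed.eq}
v=Jc-Ev.
\end{equation}
Applying $T$ to $v_n=Jc-Ev_{n-1}$ shows by induction that $f_n=Tv_n$. Put
$f_\infty:=Tv_\infty$. Since $EJc=ETJc=Ef_0$, we have
$f_\infty-f_n=T\sum_{j>n}(-E)^jf_0$, which gives \eqref{rate.eq}. Applying $T$ to
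\eqref{fixed.eq} with $v=v_\infty$ gives \eqref{limit.eq}. Finally, if $c=f|_\Gamma$
with $f\in V$, then $f$ itself solves \eqref{fixed.eq}, so $f_\infty=Tf=f$.
\end{proof}

\appendix

\section{Point values of signals in the range of an integral operator}

In this appendix, we check that the samples in Theorem \ref{main.tm} are well
defined. This is presupposed by the statement of the theorem, whichever proof is
used; compare \cite[Theorem A.1]{ns10}.

\begin{prop}\label{point.prop}
Let $1\le p\le\infty$ and let $K$ satisfy \eqref{K.assumption}. For every $v\in L^p$,
the integral $Tv(x)$ in \eqref{T.def} converges absolutely for all $x$, the function
$Tv$ is continuous, and $\sup_x|Tv(x)|\le C\|v\|_p$ with $C$ independent of $v$. If
moreover $T^2=T$, then each $f\in V$ has a unique continuous representative, and it
satisfies $f=Tf$ everywhere.
\end{prop}

\begin{proof}
Choose $\eta>0$ with $h_\eta\in L^1$. For $t\in[-\eta,\eta]^d$ we have
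$|K(x,y)|\le(k+h_\eta)(x+t-y)$. Averaging over $t$ gives $|K(x,y)|\le H(x-y)$ with
$H\in L^1\cap L^\infty$. H\"older's inequality now yields the absolute convergence
and the uniform bound.

If $v$ is bounded, then $|Tv(x+t)-Tv(x)|\le\|h_\delta\|_1\|v\|_\infty$ for
$t\in[-\delta,\delta]^d$, so $Tv$ is continuous. Since $L^p\cap L^\infty$ is dense in
$L^p$, the uniform bound extends the continuity to all $v\in L^p$. For $f\in V$,
idempotence gives $f=Tf$ almost everywhere, so $Tf$ is the required representative.
\end{proof}

\end{document}
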